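# Generalization of Non-Contrastive Self-Supervised Learning in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-supervised learning on general augmentation graphs ask for an output dimension $d$ at least of the order of the number of latent classes $K$. We prove that non-contrastive training needs only $d=O(\log K)$. We analyse gradient flow from Gaussian initialization for Barlow Twins, a VICReg-type loss and squared-loss SimSiam, with free features or a linear layer on whitened features. If the classes have leakage $\alpha$ and spectral gap $\gamma$, then for $2\le d\le cK$ and an explicit range of hyperparameters the error rate is $O(K^{2/d}\alpha/\gamma)$. No linear encoder improves the factor $K^{2/d}$, even with labels, and on Gaussian classes training attains the exact dimension threshold. The top $d$ eigenfunctions, on which existing theory rests, can have error $1-d/K$ under the same assumptions. Finally, on balanced graphs with no eigengap or cluster assumption, $d$ trained dimensions give nearest-prototype classification the guarantee known for $e^{\Omega(d)}$ eigenfunctions, up to logarithmic factors.

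## 1 Introduction

Non-contrastive methods learn representations without negative samples. They pull two views of a sample together and prevent collapse through a $d\times d$ matrix, either a correlation matrix or a predictor. Nothing in these losses asks two particular classes to stay apart.

Anonymous (n.d.) drew attention to this point. They observed that decorrelation is weaker than uniformity, so generalization should depend on the dimension $d$, the number of classes $K$ and the randomness of training. They concluded that models with $d\ll K$ cannot generalize well. Yet in their experiments SimSiam reaches 48.1% accuracy on CIFAR-100 with $d=16$, against 55.0% with $d=2048$. How many dimensions are needed?

The value of the loss cannot settle this, because for $d<K$ a representation with zero loss can merge classes. We therefore determine which representation training selects. When $d$ is small, the anti-collapse term acts almost as a scalar, and the result is a random projection of a diffusion on the augmentation graph. The initialization gives each class a random codeword, and training removes the variation within classes. This has three consequences.

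1. The error is $O(K^{2/d}\alpha/\gamma)$. The rate $\alpha/\gamma$ known for $d\ge K$ is reached at $d=\log K$. For Barlow Twins this holds at convergence.
2. Without cluster structure, the error is controlled by Laplacian eigenvalue number $e^{\Omega(d)}$, in place of number $d+1$.
3. The dependence on $K$, $d$ and $\alpha$ is optimal. On Gaussian classes, training succeeds down to $d=2\log K/\log(1/\alpha)$, and below this no linear encoder does.

Section 2 reviews earlier work and Section 3 defines the models. Section 4 bounds the error of a class of random encoders, then shows that training produces an encoder in that class. Section 5 gives lower bounds. Proofs are in the appendix.

## 2 Related Works

### 2.1 Non-Contrastive Self-Supervised Learning

Barlow Twins (Zbontar et al., 2021) and VICReg (Bardes et al., 2022) penalize correlations between output coordinates. SimSiam (Chen & He, 2021) uses a predictor and a stop-gradient. We use the SimSiam model of Tian et al. (2021), including their conservation law, and the Barlow Twins model of Simon et al. (2023). The latter argue that training finds the top $d$ eigenvectors as the initialization scale tends to zero. We treat nonzero scales, where the outcome is very different. A scalar reduction for narrow layers also appears for linear autoencoders in Golikov et al. (2026).

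### 2.2 Theoretical Analysis of the Output Dimension

HaoChen et al. (2021) bound the linear probe error of spectral loss minimizers by $O(\alpha/\lambda_{d+1})$, where $\lambda_{d+1}$ is a Laplacian eigenvalue. This is useful once $d$ reaches the number of clusters. Later analyses also work with the top eigenfunctions (Balestriero & LeCun, 2022; Johnson et al., 2023; Luthra et al., 2026). HaoChen & Ma (2023) lower the dimension when the model class can express only a few invariant functions. We need no such restriction. Dubois et al. (2022) show that linear probes need $K-1$ dimensions to realize every labeling of $K$ clusters, so our result for arbitrary labelings uses a nonlinear probe.

Random projections of diffusions are an established algorithmic tool (Tremblay et al., 2016; Peng et al., 2017; Gilbert & O'Neill, 2024). The closest result is due to Macgregor (2023). For nearly balanced clusters with a constant spectral gap and small conductance, $O(\varepsilon^{-2}\log K)$ power-method vectors give clustering error $O(\varepsilon)$. We prove that nonlinear training dynamics compute such a projection. We also find the optimal tradeoff between dimension and error, and give a guarantee without a gap. The arguments for Theorem 5 are standard in Gaussian channel coding (Shannon, 1959; Polyanskiy et al., 2010).

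## 3 Problem Formulation

A random sample produces two conditionally i.i.d. views $x,x'$. The view $x$ has a latent class $y\in[K]$, which may be inherited from the sample or be a function of $x$. Let $p_k=\mathbb P[y=k]>0$. The encoder is

$$f(x)=W\phi(x),\qquad W\in\mathbb R^{d\times m},\qquad \mathbb E[\phi(x)\phi(x)^T]=I_m ,$$

where $\phi$ is any fixed whitened feature map. This includes **free features**: there are $m$ views with distribution $\pi$, and $\phi(x)=e_x/\sqrt{\pi(x)}$, so each $f(x)$ is trained directly.

Write $\Lambda=WW^T=\mathbb E[ff^T]$ and

$$\Gamma=\mathbb E[\phi(x)\phi(x')^T],\qquad \Delta=I-\Gamma,\qquad Z(t)=\operatorname{tr}e^{-2t\Delta}.$$

Conditional independence gives $0\preceq\Gamma\preceq I$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\Delta$. For free features, $\Delta$ is the normalized Laplacian of the augmentation graph.

Training starts at $W(0)=\sigma G$, where $G$ has i.i.d. standard normal entries. We consider three flows.

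**Barlow Twins** descends $\frac14\|W\Gamma W^T-I\|_F^2$:
$$\dot W=(I-W\Gamma W^T)W\Gamma.\tag{1}$$

**The VICReg-type flow** descends $\frac14\mathbb E\|f(x)-f(x')\|^2+\frac\kappa4\mathcal L_{cor}$, where $\mathcal L_{cor}=\|\Lambda-I\|_F^2$ and $\kappa>0$:
$$\dot W=-W\Delta+\kappa(I-\Lambda)W.\tag{2}$$

**SimSiam** uses $\frac12\mathbb E\|W_pf(x)-\mathrm{sg}(f(x'))\|^2$, with $W_p(0)=I$ and predictor learning rate $\eta>0$:
$$\dot W=W_p^T(W\Gamma-W_pW),\qquad \dot W_p=\eta(W\Gamma-W_pW)W^T.\tag{3}$$
We put $\rho=\eta\sigma^2m$.

For (2) and (3), the **output at diffusion time $t$** is $W(t)$. For (1), it is the limit $W(\infty)$ when $\sigma^{-2}=\operatorname{tr}(\Gamma e^{2t\Gamma})$. Thus Barlow Twins is trained to convergence, and its initialization scale sets $t$. In our regime $t=\log(1/\sigma)+O(\log m)$.

With $\mu_k=\mathbb E[f(x)\mid y=k]$, the error rate of the nearest-mean classifier is
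$$Er(f)=\mathbb P\big[\exists i\ne y:\ \|f(x)-\mu_i\|\le\|f(x)-\mu_y\|\big].$$
This classifier is affine, so $Er$ also bounds the linear probe error.

Unmarked matrix norms are operator norms, and $\operatorname{cond}(U)=\|U\|\|U^{-1}\|$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

## 4 Generalization Analysis

### 4.1 Error Rate Theorems

We first describe the encoders that training will produce. For $t\ge\ell\ge4+\log m$, let
$$T_j=\frac1{j!}\Big(\frac{t\Delta}{\ell}\Big)^je^{-t\Delta},\qquad j\ge0 .$$

**Definition 1.** $W$ is a *$(t,\ell,\delta)$-sketch* of $G$ if
$$W=U\sum_{j\ge0}V_jGT_j$$
for $d\times d$ matrices with $V_0=I$, $\|V_j\|\le\delta^j$ and $\operatorname{cond}(U)\le1+\delta$. These matrices may depend on $G$ arbitrarily.

The leading term $Ge^{-t\Delta}$ is the diffused initialization. The corrections vanish on $\ker\Delta$, which is why they will not put a floor under the error. We often use
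$$0\preceq T_j\preceq e^{-(1-1/\ell)t\Delta},\qquad Z((1-\theta)u)\le m^\theta Z(u)\quad\text{if }Z(u)\ge1,\ 0\le\theta\le1.\tag{4}$$
These follow from $z^j/j!\le e^z$ and the log-convexity of $Z$.

Let $v_k=\sqrt{p_k}\,\mathbb E[\phi(x)\mid y=k]$. For $\alpha,\gamma\in(0,1]$, the data have **leakage $\alpha$ and gap $\gamma$** if $m>K$ and
$$v_k^T\Gamma v_k\ge1-\alpha\ \text{ for all }k,\qquad\lambda_{K+1}\ge\gamma.\tag{5}$$
For free features with $y=y(x)$, the quantity $1-v_k^T\Gamma v_k$ is the probability that the partner of a view in class $k$ lies outside that class. In general it also includes the error of representing the class by $\phi$.

**Theorem 1.** *Assume (5) and let $b=K\max_kp_k$. Let $d\ge2$, $\ell\ge4+\log(m/\alpha)$ and $\ell/\gamma\le t\le1/(12\alpha)$. Then $Z(t)\ge K/2$, and*
$$\mathbb E_G\sup_W Er(W\phi)\le Cb\,K^{2/d}\,\frac{\alpha t}{\ell},$$
*where the supremum is over all $(t,\ell,\frac14)$-sketches of $G$.*

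Condition (5) makes each class a single well-connected cluster. A class may instead consist of many pieces or manifolds, and its mean may be uninformative. The next theorem allows this.

Define $Z_x(u)=\|e^{-u\Delta}\phi(x)\|^2$, whose mean is $Z(u)$. For free features, $1/Z_x(u)$ measures the mass of the region reached from $x$ by a random walk in time $u$. We ask these regions to have comparable sizes.

**Theorem 2.** *Consider free features. Let $2\le R<m$ with $\lambda_{R+1}>0$, and put $\ell=4+\log m$ and $s=\ell/\lambda_{R+1}$. Let $t\ge8s\log R$. Suppose that*

- *$Z_x(u)\le bZ(u)$ for all $x$ and all $u\ge s/2$;*
- *$Z_x(t)\ge Z(t)/b$ outside a set of probability $\omega$.*

*There are $c,C$, depending only on $b$, such that for $d\ge C\log R$ the following holds with probability at least $1-Ce^{-cd}$.*

*Take any $(t,\ell,c)$-sketch, scaled so that $\mathbb E\|f\|^2=1$. Choose as prototypes any maximal $1/(8\sqrt b)$-separated subset of the image of $f$. There are at most $R^C$ prototypes. For every labeling $y(x)$, with $\bar\alpha=\mathbb P[y(x)\ne y(x')]$, assigning each Voronoi cell its majority label gives error at most*
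$$\omega+4b^2\bar\alpha t .$$

The hypotheses hold with $b=1$ and $\omega=0$ on every vertex-transitive graph. The prototypes are chosen without labels. If each cell takes the label of the first of $n$ i.i.d. labeled views that falls in it, the expected error is at most twice the bound plus $R^C/n$.

### 4.2 Loss Analysis

All three methods produce sketches. This needs no assumption on classes, and no alignment between the eigenspaces of $W_p$ and $\Lambda$.

**Theorem 3.** *Let $0<\delta\le\frac14$, $t\ge\ell\ge4+\log m$ and $d\le c\delta^2Z(t)$. With probability at least $1-C\delta^{-2}e^{-c\delta^2Z(t)}$, the following hold for the outputs at diffusion time $t$.*

1. *Barlow Twins converges to zero loss, and its limit is a $(t,\ell,\delta)$-sketch.*
2. *The VICReg-type output is a $(t,\ell,\delta)$-sketch for all $\kappa,\sigma>0$.*
3. *If $\rho\le c\delta/\ell$, the SimSiam output is a $(t,\ell,\delta)$-sketch, and $\operatorname{cond}(\Lambda)\le1+\delta$ throughout $[0,t]$. If also $t\ge C\ell/(\delta\rho)$, then $\|\Lambda(t)/(\sigma^2m)-I\|\le\delta$.*

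Part 3 establishes, in this regime, the implicit decorrelation by SimSiam proposed by Anonymous (n.d.). Our main result follows by combining Theorem 3 with Theorem 1, taking $\ell=\gamma t$, and with Theorem 2.

**Corollary 1.** *Let $f$ be the output of any of the three methods at diffusion time $t$.*

*(i) Assume (5), $2\le d\le cK$ and $(4+\log(m/\alpha))/\gamma\le t\le1/(12\alpha)$. For SimSiam assume $\rho\le c/(\gamma t)$. With $b=K\max_kp_k$,*
$$\mathbb E\,Er(f)\le Cb\,K^{2/d}\,\frac\alpha\gamma+Ce^{-cK}.$$

*(ii) In the setting of Theorem 2, take $t=8s\log R$ and $C\log R\le d\le cZ(t)$. For SimSiam assume $\rho\le c/\ell$. With probability at least $1-Ce^{-cd}$, every labeling has nearest-prototype error at most*
$$\omega+C\,\frac{\bar\alpha\,\log m\,\log R}{\lambda_{R+1}},$$
*where the constants depend only on $b$.*

The upper limit on $d$ in (ii) covers the regime $d\ll K$ for classes of comparable size. Indeed $Z(t)\ge1/(6\max_kp_k)$ for any labeling with $\bar\alpha t\le1/4$ (Appendix B).

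Compared with HaoChen et al. (2021), part (ii) replaces $\lambda_{d+1}$ by $\lambda_{R+1}$ with $R$ exponential in $d$. The price is the balance assumption, two logarithms and a nonlinear probe.

**Finite samples.** Suppose Barlow Twins is trained on $n$ i.i.d. samples, averaging over their augmentations. Then $\Gamma$ is replaced by $\hat\Gamma=\frac1n\sum_i\tilde\phi_i\tilde\phi_i^T$, where $\tilde\phi_i$ is the mean feature of sample $i$. For $n\ge C\alpha^{-2}\sup\|\phi\|^2\log m$, the matrix Bernstein inequality (Tropp, 2012) gives $\|\hat\Gamma-\Gamma\|\le\alpha$ with probability at least $1-1/m$.

On this event $\hat\Gamma/(1+\alpha)$ lies between $0$ and $I$ and satisfies (5) with parameters $3\alpha$ and $\gamma/2$. The proofs of Theorems 1 and 3 use nothing else about $\Gamma$, and the factor $1+\alpha$ only rescales $W$ and time. So (i) bounds the population error with these parameters, with $t$ defined from $\hat\Gamma/(1+\alpha)$.

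## 5 Examples and Lower Bounds

Our first example shows that Corollary 1 cannot be obtained by studying all minimizers.

**Theorem 4.** *Let $d$ divide $K$ and let $0<\alpha<1$. There is a free-feature model with $m=2K$, equally likely classes, leakage $\alpha$ and gap $1$, in which every classifier has error at least $1-d/K$ on each of the following representations:*

- *the top $d$ eigenfunctions;*
- *any global minimizer of the VICReg-type loss;*
- *any zero of the Barlow Twins loss with minimum Frobenius norm.*

For $\log K\le d\ll K$ and $\alpha\log(K/\alpha)\le c$, these representations misclassify almost everything. On the same data, the encoders of Corollary 1 have expected error $O(\alpha+e^{-cK})$.

The example also shows that Theorem 3 of Anonymous (n.d.) does not hold as stated. With $\alpha=0$ and $K=2d$, the scaled group indicators of Appendix D meet its assumptions and have error at least $1/2$, while its bound is $O(1/d)$. We do not use that theorem.

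Next, let $y$ be uniform, let $\chi$ be Bernoulli$(\theta)$, and let $\xi,\xi'\sim N(0,I_K)$, all independent. The sample fixes $(y,\chi,\xi)$, and each view draws a fresh $\xi'$. Put
$$\phi=\big(\sqrt{K(1-\alpha)}\,e_y+\chi\sqrt{\alpha/\theta}\,\xi,\ \ \xi'\big)\in\mathbb R^{2K}.\tag{6}$$
These features are whitened, $\Gamma=\operatorname{diag}(I_K,0)$, and (5) holds with leakage $\alpha$ and gap $1$.

**Theorem 5.** *(i) For all $2\le d\le K$ and $0<\alpha<1$, there are data with equally likely classes, leakage $\alpha$ and gap $1$ on which every encoder $W\phi$, followed by any classifier, has error at least $c\min\{1,K^{2/d}\alpha\}$.*

*(ii) In (6), fix $\alpha\in(0,1)$ and $\theta=1$. Let $K\to\infty$ with $K^{2/d}\to L\in(1,\infty)$.*

- *If $\alpha L<1$, then $Er(f)\to0$ in probability for each method, at any diffusion time $t\ge4+\log m$. For SimSiam we assume $\rho\log m\to0$.*
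- *If $\alpha L>1$, every encoder $W\phi$ and classifier have error at least $\frac{\alpha L-1}{\alpha L-\alpha}-o(1)$.*

In (ii), knowing the labels while choosing $W$ would not lower the critical dimension to first order.

## 6 Conclusion

For the three flows studied here, the cost of using fewer dimensions than classes is a factor $K^{2/d}$ in the error, and this factor is optimal. The separation between classes comes from the random initialization. Training preserves it even on data where the top eigenfunctions lose it.

The analysis has limits. It does not cover trained hidden layers, batch normalization or the cosine loss. The time window in Corollary 1(i) requires $\alpha\log(m/\alpha)\lesssim\gamma$, and for free features $m$ is the number of views. We do not claim that the dependence on $\gamma$ is optimal. We ran no experiments. The results agree qualitatively with the SimSiam measurements of Anonymous (n.d.), but do not explain why their Barlow Twins models keep improving for $d>K$.

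## References

Anonymous. Exploring generalization of non-contrastive self-supervised learning. Manuscript under double-blind review, n.d.

R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. *NeurIPS*, 2022.

A. Bardes, J. Ponce and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.

X. Chen and K. He. Exploring simple Siamese representation learning. *CVPR*, 2021.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Y. Dubois, T. Hashimoto, S. Ermon and P. Liang. Improving self-supervised learning by characterizing idealized representations. *NeurIPS*, 2022.

A. Gilbert and K. O'Neill. Sketching the heat kernel: Using Gaussian processes to embed data. arXiv:2403.07929, 2024.

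E. Golikov, Y. Gusev and D. Yarotsky. A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335, 2026.

J. HaoChen and T. Ma. A theoretical study of inductive biases in contrastive learning. *ICLR*, 2023.

J. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

D. Johnson, A. El Hanchi and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

A. Luthra, L. Bryant, T. Zhu and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

P. Macgregor. Fast and simple spectral clustering in theory and practice. *NeurIPS*, 2023.

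R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM Journal on Computing*, 2017.

Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 2010.

C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 1959.

J. Simon, M. Knutins, L. Ziyin, D. Geisz, A. Fetterman and J. Albrecht. On the stepwise nature of self-supervised learning. *ICML*, 2023.

Y. Tian, X. Chen and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.

N. Tremblay, G. Puy, R. Gribonval and P. Vandergheynst. Compressive spectral clustering. *ICML*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

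J. Zbontar, L. Jing, I. Misra, Y. LeCun and S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. *ICML*, 2021.

## Appendix

### A Proof of Theorem 1

**Lemma 1.** *For fixed vectors $a\ne0$ and $z$, $\ \mathbb P[\|Ga\|\le\|Gz\|]\le(4\|z\|/\|a\|)^d$.*

*Proof.* We may assume $0<\theta=\|z\|/\|a\|<1/4$. Let $z^\perp$ be the component of $z$ orthogonal to $a$. The event implies $\|Ga\|\le2\|Gz^\perp\|$. Its probability is therefore at most $\mathbb P[X\le4\theta^2X']$ for independent $\chi^2_d$ variables $X,X'$. This is at most
$$\mathbb E\,e^{X'/4-X/(16\theta^2)}=2^{d/2}\big(1+1/(8\theta^2)\big)^{-d/2}\le(4\theta)^d.\qquad\square$$

**Distance between classes.** Let $\bar\phi_k=v_k/\sqrt{p_k}$ and $A=(v_1,\dots,v_K)$. The within-class covariance of $\phi$ is $I-AA^T$, so $\|A\|\le1$. By (5), $\|v_k\|^2\ge1-\alpha$ and $v_k^T\Delta v_k\le\alpha$.

Since $I-2t\Delta\preceq T_0^2\preceq I$, the matrix $I-A^TT_0^2A$ is positive semidefinite with diagonal entries at most $3\alpha t\le1/4$. In particular $Z(t)\ge\operatorname{tr}(A^TT_0^2A)\ge K/2$.

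Fix $i\ne k$ and write $w=\bar\phi_i-\bar\phi_k=Aa$, where $a=e_i/\sqrt{p_i}-e_k/\sqrt{p_k}$. The norm of a positive semidefinite $2\times2$ block is at most its trace. Hence
$$\|T_0w\|^2\ge\tfrac12\|a\|^2\ge\frac K{2b},\qquad w^T\Delta w\le2\alpha\|a\|^2.$$
For $j\ge1$ we have $T_j\preceq I$ and $T_j\preceq t\Delta/\ell$, so $T_j^2\preceq t\Delta/\ell$. Therefore
$$\|T_jw\|^2\le4(\alpha t/\ell)\|T_0w\|^2\qquad(j\ge1).$$

**Variation within classes.** Let $\Pi$ project onto the first $K$ eigenvectors of $\Delta$. From $\Gamma\preceq(1-\gamma)I+\gamma\Pi$ we get $v_k^T\Pi v_k\ge1-\alpha/\gamma$. By (4), $T_j^2\preceq e^{-t\Delta}\preceq\Pi+e^{-\gamma t}I$. So $n=\phi(x)-\bar\phi_y$ satisfies, for every $j\ge0$,
$$\mathbb E\|T_jn\|^2=\operatorname{tr}\big(T_j^2(I-AA^T)\big)\le K\alpha/\gamma+me^{-\ell}\le2K\alpha t/\ell .\tag{7}$$

**The error.** Fix $(x,y)$ with $y=k$. If a sketch prefers or ties class $i$, then $\|Ww\|\le2\|Wn\|$. Removing $U$, whose condition number is at most $2$, gives
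$$\|GT_0w\|\le4\sum_{j\ge0}4^{-j}\|GT_jn\|+\sum_{j\ge1}4^{-j}\|GT_jw\|.$$
Thus $\|GT_0w\|\le16\cdot2^{-j}\|Gz\|$ for some $z=T_jn$ with $j\ge0$, or some $z=T_jw$ with $j\ge1$. These events depend on $G$ but not on the choice of sketch. Put
$$\nu^2=\sum_{j\ge0}4^{-j}\Big(\frac{2b}K\|T_jn\|^2+\frac{4\alpha t}\ell\Big).$$
Apply Lemma 1 and a union bound over $i$, $j$ and $z$. Because $d\ge2$, the probability that some sketch errs on $(x,y)$ is at most
$$\min\{1,K(64\nu)^d\}\le64^2K^{2/d}\nu^2.$$
By (7), $\mathbb E\nu^2\le11b\alpha t/\ell$. Averaging over $(x,y)$ completes the proof. $\square$

### B Proof of Theorem 2

Constants in this section may depend on $b$. For $S\subset\mathbb R^m$, let $w(S)=\mathbb E\sup_{v\in S}|\langle g,v\rangle|$ with $g$ standard normal. We use two published results.

- *Matrix deviation* (Liaw et al., 2017; Vershynin, 2018, §9.1). With probability at least $1-2e^{-u^2}$,
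$$\sup_{v\in S}\big|\|Gv\|-\sqrt d\|v\|\big|\le C\big(w(S)+u\sup_{v\in S}\|v\|\big).$$
- *Sudakov's inequality* (Vershynin, 2018, §7.4). An $r$-separated subset of $S$ has at most $\exp(Cw(S)^2/r^2)$ points.

Let $P$ be the Markov matrix of $x\mapsto x'$ and let $P_u=e^{-u(I-P)}$. Set
$$h_u(x,z)=P_u(x,z)/\pi(z)=\phi(x)^Te^{-u\Delta}\phi(z).$$
By Cauchy–Schwarz, $h_{2u}\le bZ(u)$ for $u\ge s/2$. Put $\psi_j(x)=T_j\phi(x)/\sqrt{Z(t)}$ and $\psi=\psi_0$, so that $\mathbb E\|\psi\|^2=1$.

**Step 1: the images have small Gaussian width.** We have $Z(s/2)\le R+me^{-\ell}\le R+1$, and so $h_s\le b(R+1)$.

Let $t_1=(1-1/\ell)t$ and $\theta=s/(t_1-s)\le1/(4\log R)$. Log-convexity, $Z\ge1$ and (4) give
$$Z(t_1-s)\le Z(t_1)^{1-\theta}Z(s)^\theta\le e^2Z(t).$$
Hence $\psi_j'=e^{s\Delta}\psi_j$ satisfies $\|\psi'_j(z)\|^2\le Z_z(t_1-s)/Z(t)\le e^2b$.

Now $\psi_j(x)=\mathbb E_z[h_s(x,z)\psi_j'(z)]$, and $h_s(x,\cdot)$ is a probability density. Thus $\|\psi_j(x)\|\le e\sqrt b$, and Jensen's inequality gives
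$$\sup_x|\langle g,\psi_j(x)\rangle|^p\le b(R+1)\,\mathbb E_z|\langle g,\psi_j'(z)\rangle|^p .$$
Take expectations with $p=2\log(R+1)$. The image of every $\psi_j$ then has width at most $(b(R+1))^{1/p}e\sqrt{bp}\le C\sqrt{\log R}$.

**Step 2: a sketch preserves all distances.** Let $\delta$ be a small constant and $d\ge C\delta^{-2}\log R$. Apply matrix deviation to the image of $\psi$ and its difference set with $u=c\delta\sqrt d$. Apply it also to the image of each $\psi_j$, $j\ge1$, with $u=\sqrt{jd}$.

With probability at least $1-Ce^{-cd}$, the map $G/\sqrt d$ preserves all norms and distances in the image of $\psi$ to within $\delta$, and $\|G\psi_j(x)\|\le C\sqrt{jd}$ for all $x$ and $j\ge1$. For any $(t,\ell,\delta)$-sketch it follows that
$$\sup_x\Big\|\frac{U^{-1}f(x)}{\sqrt{dZ(t)}}-\frac{G\psi(x)}{\sqrt d}\Big\|\le C\sum_{j\ge1}\delta^j\sqrt j\le C\delta .$$
Since $\operatorname{cond}(U)\le1+\delta$, after scaling to $\mathbb E\|f\|^2=1$ we obtain
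$$\big|\|f(x)-f(z)\|-\|\psi(x)-\psi(z)\|\big|\le C\delta\le\frac1{16\sqrt b}\quad\text{for all }x,z,\tag{8}$$
where the last inequality fixes $\delta$. The prototypes are therefore $1/(16\sqrt b)$-separated under $\psi$. By Sudakov's inequality there are at most $R^C$ of them.

**Step 3: different labels are far apart.** Fix a labeling. Write $P=P^{in}+P^{out}$, where $P^{out}$ contains the transitions that change the label. Let $Q_u=e^{-u(I-P^{in})}$. Entrywise $0\le Q_u\le P_u$, so Duhamel's formula gives
$$P_t-Q_t=\int_0^tQ_uP^{out}P_{t-u}\,du\le\int_0^tP_uP^{out}P_{t-u}\,du .$$
The coordinates of $\psi(x)$ are indexed by views. Let $o(x)$ be its squared norm on views whose label differs from $y(x)$. Since $Q_t$ vanishes across labels,
$$Z(t)\,\mathbb E\,o(x)=\sum_{y(x)\ne y(z)}P_t(x,z)P_t(z,x)\le\operatorname{tr}\big((P_t-Q_t)P_t\big)\le t\operatorname{tr}(P^{out}P_{2t}).$$
The last trace equals $\sum_{x,z}\pi(x)P^{out}(x,z)h_{2t}(z,x)\le\bar\alpha bZ(t)$. Thus $\mathbb E\,o(x)\le b\bar\alpha t$.

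Call $x$ good if $\|\psi(x)\|^2\ge1/b$ and $o(x)\le\|\psi(x)\|^2/4$. By Markov's inequality, the other views have mass at most $\omega+4b^2\bar\alpha t$.

Let $x,z$ be good with different labels and $\|\psi(x)\|\ge\|\psi(z)\|$. Restricting to the coordinates with label $y(x)$ gives
$$\|\psi(x)-\psi(z)\|\ge\frac{\sqrt3-1}2\|\psi(x)\|>\frac1{3\sqrt b}.$$
By (8), each Voronoi cell has $\psi$-diameter at most $5/(16\sqrt b)$. So all good views in a cell share a label, which proves the theorem. $\square$

With $n$ labeled views, an error requires that the query is not good, that its cell's representative is not good, or that its cell is empty. Each of the first two events has probability at most the bound above. The third has probability at most $R^C/n$.

For the lower bound on $Z(t)$ quoted after Corollary 1, note that here the $v_k$ are orthonormal and $\sum_kp_kv_k^T\Delta v_k=\bar\alpha$. At least $1/(2\max_kp_k)$ classes have $v_k^T\Delta v_k\le2\bar\alpha$. By Jensen's inequality each contributes at least $e^{-4\bar\alpha t}\ge1/e$ to $Z(t)$.

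### C Proof of Theorem 3

Let $r=Z(t)$ and $\epsilon=c_0\delta$ for a small absolute constant $c_0$. We may assume $d\le\epsilon^2r/36$, so $1\le r\le m$. Training time is denoted by $u$. For symmetric $X$, we write $X=(1\pm\epsilon)a$ to mean $\|X-aI\|\le\epsilon a$.

#### C.1 Two lemmas

**Lemma 2.** *With probability at least $1-C\epsilon^{-2}e^{-c\epsilon^2r}$, we have $\|GG^T-mI\|\le\epsilon\sqrt{rm}$ and, for all nonincreasing $w:[0,1]\to[0,1]$,*
$$\|Gw(\Delta)G^T-\operatorname{tr}w(\Delta)\,I\|\le\epsilon\,(\operatorname{tr}w(\Delta)+r).$$

*Proof.* Let $g_i$ be the columns of $G$ in an eigenbasis of $\Delta$, and let $S_n=\sum_{i\le n}(g_ig_i^T-I)$. The Gaussian singular value bounds (Davidson & Szarek, 2001) give
$$\|S_n\|\le2\sqrt n(\sqrt d+v)+(\sqrt d+v)^2$$
with probability at least $1-2e^{-v^2/2}$. The first claim is the case $n=m$, $v=\epsilon\sqrt r/6$.

Taking $v=\epsilon\sqrt{\max(n,r)}/6$ and a union bound gives $\|S_n\|\le\epsilon(n+r)$ for all $n$. With $w_n=w(\lambda_n)$ and $w_{m+1}=0$, the matrix in the second claim is $\sum_n(w_n-w_{n+1})S_n$. Its coefficients are nonnegative, so the bound follows. $\square$

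We work on this event from now on. In particular $Ge^{-2u\Delta}G^T=(1\pm2\epsilon)Z(u)$ for $0\le u\le t$.

**Lemma 3.** *Suppose $\dot Y=(a(u)I+D(u))YA$ and $Y(0)=G$, with $a$ scalar and $A$ a fixed symmetric matrix. Put $s=\int_0^ua$. Then*
$$Y(u)=\sum_{j\ge0}\Phi_jGA^je^{sA},\qquad\Phi_0=I,\qquad\|\Phi_j\|\le\frac1{j!}\Big(\int_0^u\|D\|\Big)^j.$$

*Proof.* Define $\Phi_j(u)=\int_0^uD\Phi_{j-1}$. The bound follows by induction, and the series solves the equation term by term. $\square$

#### C.2 Barlow Twins

**The scalar flow.** Let $q_i(s)=\sigma^2\operatorname{tr}(\Gamma^ie^{2s\Gamma})$. Then $q_i'=2q_{i+1}$ and $q_1(t)=1$. Convexity of $\log Z$ gives
$$\frac{\operatorname{tr}(\Delta e^{-2t\Delta})}{r}\le\frac{\log(m/r)}{2t}\le\frac12 .$$
Hence $q_0(t)\le2$. By Cauchy–Schwarz, $q_2(t)\ge1/2$, and $\operatorname{tr}(\Gamma^ie^{-2s\Delta})\ge r/4$ for $i=1,2$ and $s\le t$. Lemma 2 now yields
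$$\sigma^2G\Gamma^ie^{2s\Gamma}G^T=(1\pm5\epsilon)q_i(s)\qquad(i=1,2,\ \ 0\le s\le t).\tag{9}$$

Define $s(u)$ by $s(0)=0$ and $\dot s=a:=1-q_1(s)$. It increases to $t$, and $\dot a=-2q_2a$. Since $I-e^{-2v\Gamma}\succeq(1-e^{-2v})\Gamma$ for $v\ge0$,
$$a\ge(1-e^{-2(t-s)})q_2(t)\ge\tfrac13\min\{1,t-s\}.\tag{10}$$

**The deviation is integrable.** Let $M=I-W\Gamma W^T$ and $\zeta(u)=\int_0^u\|M-aI\|$. By Lemma 3,
$$W=\sigma\sum_j\Phi_jG\Gamma^je^{s\Gamma},\qquad\|\Phi_j\|\le\zeta^j/j!.$$
With $X_i=\sigma G\Gamma^{i/2}e^{s\Gamma}$, this gives $\|W\Gamma^{i/2}-X_i\|\le(e^\zeta-1)\|X_i\|$. Put $\beta=C_1(\epsilon+\zeta)$ for a large absolute $C_1$. While $\beta\le1/2$, (9) implies
$$W\Gamma^iW^T=(1\pm\beta)q_i(s)\qquad(i=1,2).$$
We bound $d\zeta/ds=\|M/a-I\|$ in two ranges.

For $s\le t-1$, (10) gives $\|M/a-I\|\le3\beta q_1\le3\beta$.

For $s\ge t-1$, let $E=W\Gamma^2W^T-q_2I$, so that $\|E\|\le\beta q_2$. Equation (1) gives
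$$\frac d{du}\frac Ma=-\frac MaE-E\frac Ma .$$
Integrate from $s=t-1$, using that $\beta$ is nondecreasing and $2q_2=-\dot a/a$. This gives
$$\|M/a-I\|\le(1+3\beta)a^{-\beta}-1\le\beta\big(3+\log(1/a)\big)a^{-1/2}.$$

Together these show $d\zeta/ds\le\beta F(s)$ with $\int_0^tF\le C$. Indeed $\int_0^tq_1\le q_0(t)/2\le1$, and the singularity at $s=t$ is integrable by (10). Gronwall's inequality gives $\zeta\le C\epsilon$. For small $c_0$, $\beta$ therefore never reaches $1/2$, and the bounds hold for all time. Consequently $\int_0^\infty\|M\|<\infty$, $W$ converges, and $M\to0$.

**The limit.** Expanding $\Gamma^j=(I-\Delta)^j$ gives
$$W(\infty)=\sigma e^t\sum_i\Phi_i'G\Delta^ie^{-t\Delta},\qquad\Phi_i'=(-1)^i\sum_{j\ge i}\binom ji\Phi_j .$$
Here $\|\Phi_0'-I\|\le e^\zeta-1$ and $\|\Phi_i'\|\le e^\zeta\zeta^i/i!$. Take $U=\sigma e^t\Phi_0'$ and $V_i=i!\,(\ell/t)^i(\Phi_0')^{-1}\Phi_i'$. Since $\ell\le t$ and $\zeta\le Cc_0\delta$, these satisfy Definition 1.

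#### C.3 The VICReg-type flow

Let $\dot U=\kappa(I-\Lambda)U$ with $U(0)=I$. Then $W=UY$, where $Y=\sigma Ge^{-u\Delta}$. The matrix $H=U^{-1}U^{-T}$ satisfies
$$\dot H=2\kappa(YY^T-H).$$
So $H(t)$ is a weighted average of $I$ and the matrices $YY^T=(1\pm2\epsilon)\sigma^2Z(u)$ for $u\le t$. It follows that $\operatorname{cond}(U)^2\le(1+2\epsilon)/(1-2\epsilon)$. Take $V_j=0$ for $j\ge1$.

#### C.4 SimSiam

Replacing $W$ by $\sqrt\eta\,W$, we may assume $\eta=1$ and $\sigma^2m=\rho\le\epsilon/(14\ell)$. Put $B=W_p^T$ and $N=I-B$. Then (3) becomes
$$\dot W=(B-BB^T)W-BW\Delta,\qquad\dot N=W\Delta W^T-\Lambda N.$$
Differentiation shows that $BB^T-\Lambda$ is constant (Tian et al., 2021). Equivalently,
$$N+N^T=\Lambda(0)-\Lambda+NN^T.\tag{11}$$
Let $\dot U=(B-BB^T)U$ with $U(0)=I$, and let $Y=U^{-1}W$. Then
$$\dot Y=(-I+U^{-1}NU)Y\Delta .$$
Consider the maximal initial interval in $[0,t]$ on which $\operatorname{cond}(U)\le2$ and $\|N\|\le7\rho$. We improve both bounds on this interval.

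**Control of $Y$.** Lemma 3 applies with $\|D\|\le14\rho\le\epsilon/\ell$. It gives $Y(u)=\sigma\sum_jV_jGT_j$ with $V_0=I$ and $\|V_j\|\le\epsilon^j$, where $T_j$ is defined with $u$ in place of $t$. By (4) and Lemma 2, $\|GT_j\|^2\le2eZ(u)$. Therefore
$$YY^T=(1\pm C\epsilon)z(u),\qquad z(u):=\sigma^2Z(u).$$

**Control of $U$.** By (11), $H=U^{-1}U^{-T}$ satisfies the exact equation
$$\dot H=YY^T-U^{-1}\big(\Lambda(0)-NN^T\big)U^{-T}.$$
Lemma 2 gives $\Lambda(0)-NN^T=(1\pm\tau)\rho$ with $\tau=\epsilon\sqrt{r/m}+49\rho$. The subtracted term thus lies between $(1-\tau)\rho H$ and $(1+\tau)\rho H$. Integrating,
$$(1-C\epsilon)h_{1+\tau}I\preceq H\preceq(1+C\epsilon)h_{1-\tau}I,\qquad h_\theta:=e^{-\theta\rho u}+\int_0^ue^{-\theta\rho(u-v)}z(v)\,dv .$$
Since $z$ decreases from $\rho$,
$$h_{1/2}\le2,\qquad h_{1+\tau}\ge\frac{z(u)}{(1+\tau)\rho}\ge\frac r{2m}.\tag{12}$$
The function $\theta\mapsto h_\theta$ is log-convex, so $h_{1-\tau}/h_{1+\tau}\le(4m/r)^{4\tau}$. Also $\tau\log(4m/r)\le2\epsilon+49\rho\ell\le6\epsilon$. Hence $\operatorname{cond}(U)\le1+C\epsilon$.

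From $\Lambda=UYY^TU^T$ and (12), we also get $\operatorname{cond}(\Lambda)\le1+C\epsilon\le2$ and $\|\Lambda\|\le2\rho$.

**Control of $N$.** Let $N_s$ and $N_a$ be the symmetric and antisymmetric parts of $N$. By (11), $\|N_s\|\le2\rho$. Moreover,
$$\dot N_a=-\tfrac12(\Lambda N_a+N_a\Lambda)-\tfrac12(\Lambda N_s-N_s\Lambda).$$
The upper right derivative of $\|N_a\|$ is therefore at most $\lambda_{\min}(\Lambda)(4\rho-\|N_a\|)$. Since $N_a(0)=0$, we obtain $\|N_a\|\le4\rho$ and $\|N\|\le6\rho$.

Both bounds have improved strictly and the solution is bounded. So the interval is all of $[0,t]$, and $W(t)=UY$ is a sketch.

Finally, suppose $t\ge\ell/(\epsilon\rho)$. By (4), $z(v)\le e^{\epsilon\rho(t-v)}z(t)$ for $v\le t$. At time $t$ this gives $h_{1-\tau}\le z(t)/((1-\tau-\epsilon)\rho)$. With (12), $H=(1\pm C\epsilon)z(t)/\rho$, and so $\Lambda(t)=(1\pm C\epsilon)\rho$. $\square$

### D Proof of Theorem 4

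Give each class two views, and divide the classes into $d$ equal groups. A sample is a uniformly random class with probability $1-\alpha$, and a uniformly random group otherwise. Views are drawn uniformly from the sample. Then
$$\Gamma=(1-\alpha)\Pi_{\rm class}+\alpha\Pi_{\rm group},$$
where the two projections average over classes and over groups. The eigenvalues of $\Delta$ are $0$, $\alpha$ and $1$, with multiplicities $d$, $K-d$ and $K$. Also $v_k^T\Gamma v_k\ge1-\alpha$, so (5) holds.

Each listed representation satisfies $W\Delta=0$. This is immediate for the top eigenfunctions. They attain zero VICReg-type loss, so every minimizer of that loss has zero alignment term. For Barlow Twins, $W\Gamma W^T=I$ implies $\|W\|_F^2=d+\operatorname{tr}(W\Delta W^T)$, which is minimal exactly when $W\Delta=0$.

Hence $f$ is constant on each group, and a classifier can be correct on at most one class per group. $\square$

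### E Proof of Theorem 5

**A converse bound.** In (6), condition on $\chi=1$ and put $S=(1-\alpha)\theta/\alpha$. Choose $A\in\mathbb R^{d\times K}$ with orthonormal rows whose span contains the rows of the first block of $W$. Then $W\phi$ is a randomized function of $a_y+A\xi$, where
$$a_k=\sqrt{KS}\,Ae_k,\qquad A\xi\sim N(0,I_d),\qquad\frac1K\sum_k\|a_k\|^2=dS.$$

Fix $S',u>0$. At most a fraction $S/S'$ of the classes have $\|a_k\|^2>dS'$. For any other class, let $P_k=N(a_k,I)$ and $Q=N(0,(1+S')I)$. At the point $a_k+g$, with $g$ standard normal,
$$\log\frac{dP_k}{dQ}=\frac d2\log(1+S')+\frac{\|a_k+g\|^2}{2(1+S')}-\frac{\|g\|^2}2 .$$
This has mean at most $\frac d2\log(1+S')$ and variance at most $d/2$.

An optimal classifier can be taken deterministic. Its disjoint decision regions $D_k$ satisfy
$$P_k(D_k)\le P_k[dP_k/dQ>\Theta]+\Theta\,Q(D_k).$$
Take $\Theta=(1+S')^{d/2}e^u$, apply Chebyshev's inequality and average over classes:
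$$\mathbb P[\text{correct}\mid\chi=1]\le\frac S{S'}+\frac d{2u^2}+\frac{(1+S')^{d/2}e^u}K.\tag{13}$$

**Part (i).** Write $L=K^{2/d}$. If $L\ge8e^4$, take
$$1+S'=\frac L{4e^4},\qquad u=2d,\qquad\theta=\min\Big\{1,\frac{\alpha L}{64e^4}\Big\}.$$
The terms of (13) are at most $1/8$, $1/16$ and $1/4$. So the error is at least $\theta/2$.

If $L<8e^4$, replace the first block of (6) by a vector, fixed by the sample, that equals $\sqrt{K/(1-\alpha)}\,e_y$ with probability $1-\alpha$ and $0$ otherwise. Whitening, $\Gamma$ and the $v_k$ are unchanged. The error is at least $\alpha(1-1/K)\ge\alpha/2\ge c\alpha L$.

**Part (ii), $\alpha L>1$.** Here $d\to\infty$. Use (13) with $u=d^{2/3}$ and a fixed $S'<L-1$. The last two terms vanish. Letting $S'\uparrow L-1$ bounds the limiting error from below by $1-S/(L-1)=(\alpha L-1)/(\alpha L-\alpha)$.

**Part (ii), $\alpha L<1$.** Since $Z(t)\ge K$ and $d=O(\log K)$, Theorem 3 applies with $\ell=4+\log m$ and $\delta\to0$ sufficiently slowly. Let $G_1=(g_1,\dots,g_K)$ be the first block of $G$.

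On the first block, $T_0=I$ and $T_j=0$ for $j\ge1$. On the second block, every $T_j$ is a scalar at most $e^{-t/2}$. Hence
$$\frac{U^{-1}\mu_k}{\sqrt K}=\sqrt{1-\alpha}\,g_k,\qquad\frac{U^{-1}f(x)}{\sqrt K}=\sqrt{1-\alpha}\,g_y+\sqrt{\frac\alpha K}\,G_1\xi+o_P(\sqrt d).$$
The vector $g=(G_1G_1^T)^{-1/2}G_1\xi$ is standard normal and independent of $G$. Also $\|G_1G_1^T/K-I\|\to0$ in probability. So the second expression equals $z+o_P(\sqrt d)$, where
$$z=\sqrt{1-\alpha}\,g_y+\sqrt\alpha\,g .$$
Given $y$, the vector $z$ is independent of the other columns $g_i$.

Outside an event of probability $o(1)$, we have $\|z\|^2=d(1+o(1))$ and $\operatorname{cond}(U)=1+o(1)$, and an error requires
$$\|\sqrt{1-\alpha}\,g_i-z\|^2\le\alpha d(1+o(1))\quad\text{for some }i\ne y.$$
A Gaussian integral gives
$$\mathbb E_{g_i}\exp\Big(-\frac{\|\sqrt{1-\alpha}\,g_i-z\|^2}{2\alpha}\Big)=\alpha^{d/2}e^{-\|z\|^2/2}.$$
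By Markov's inequality and a union bound over $i$,
$$\mathbb E\,Er(f)\le o(1)+K\alpha^{d/2}e^{o(d)}=o(1)+(\alpha L+o(1))^{d/2}\to0.\qquad\square$$
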